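\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{theo}{Theorem}
\renewcommand{\thetheo}{\Alph{theo}}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\oD}{\overline{\Delta}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\fin}{\hfill$\Box$}

\begin{document}

\title{Necessary and sufficient conditions for the strong approximation of the integrated empirical process within a given envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Alvarez-Andrade, Bouzebda and Lachal approximated the integrated empirical process of a continuous law by a weighted Brownian bridge, with error $(A\log n+x)/\sqrt n$ outside an event of probability $Be^{-Cx}$. We determine, up to universal constants, all the functions of the position that can replace $\log n$ in this inequality and in that of Koml\'os, Major and Tusn\'ady. The criterion is a Kraft inequality. As a consequence, continuity can be dropped and $\log n$ becomes the logarithm of the expected number of distinct observations; for the ordinary empirical process this order is exact for every law. We then show that much smaller errors may be attainable when the confidence level is fixed in advance. For an arbitrary envelope, we bound the least possible probability of leaving it, from above and from below, by the square root of an explicit energy, up to constants and explicit remainders.

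\medskip\noindent\textbf{Key words:} Integrated empirical process; Brownian bridge; Hungarian construction; Optimal coupling; Kraft inequality; Hellinger distance; Grouped data.

\noindent\textbf{AMS Classifications:} primary: 60F17; 62G30; secondary: 60F15; 62G20.
\end{abstract}

\section{Introduction}

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, let $F$ be a distribution function [d.f.], and put $X_i=F^{-1}(U_i)$. Write $\mathbb F_n$ and $\mathbb U_n$ for the empirical d.f.'s of $X_1,\dots,X_n$ and of $U_1,\dots,U_n$. The empirical processes
$$
\alpha_n(t):=\sqrt n\,(\mathbb F_n(t)-F(t)),\qquad \beta_n(u):=\sqrt n\,(\mathbb U_n(u)-u)
$$
satisfy $\alpha_n=\beta_n\circ F$. The \emph{integrated empirical process} is
$$
\overline\alpha_n(t):=\sqrt n\left(\int_{(-\infty,t]}\mathbb F_n\,d\mathbb F_n-\int_{(-\infty,t]}F\,dF\right),
$$
and $\overline\beta_n$ denotes its version for the uniform sample. If $F$ is continuous, then $\overline\alpha_n=\overline\beta_n\circ F$ almost surely. Henze and Nikitin \cite{HN} introduced this process for goodness-of-fit testing.

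Koml\'os, Major and Tusn\'ady [KMT] \cite{KMT} coupled $\beta_n$ with a Brownian bridge $\BB_n$ so that their uniform distance exceeds $(A\log n+x)/\sqrt n$ with probability at most $Be^{-Cx}$; explicit constants are in \cite{BM}. From this, Alvarez-Andrade, Bouzebda and Lachal \cite{ABL} derived the same inequality for $\overline\alpha_n$ when $F$ is continuous. The order $\log n$ cannot be lowered on the whole interval; see \cite{KMT} and, for a recent explicit lower bound, \cite{HLWP}. It can be lowered in some places. Mason and van Zwet \cite{MvZ}, following \cite{CCHM}, replaced $\log n$ by $\log d$ on $[0,d/n]$ and on $[1-d/n,1]$. Their inequality was carried over to integrated processes in \cite{ABL2}, and weighted approximations of increments with a fixed endpoint are studied in \cite{Necir}. In another direction, the counts in $k$ equiprobable cells are close to a Gaussian vector in Le Cam's sense when $k$ is small compared with $\sqrt n$; see \cite{Carter,Ouimet}.

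These results suggest a general question: for which functions $h$ is there a coupling whose error at every $u$ is at most $h(u)/\sqrt n$, and with what probability? The purpose of this paper is to answer it, up to universal constants.

We first consider inequalities that hold for all $x$ at once, as in \cite{ABL}. We prove that a Kraft inequality on $h$ is sufficient (Theorem~\ref{th1}) and necessary (Theorem~\ref{th2}). The inequalities of \cite{KMT,MvZ,ABL} correspond to particular choices of $h$.

We then fix the envelope and minimize the probability of leaving it (Theorem~\ref{th4} and Corollary~\ref{cor5}). The criterion is now different and much less demanding. On a regular grid of $\sqrt n$ points, for instance, every coupling has a normalized error of order at least $\log n$ in mean square, yet a bounded error is attainable at any fixed confidence level. We do not seek numerical constants, and we do not treat the approximation by a Kiefer process.

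The proofs use several known ideas. Successive quantile transformations come from \cite{KMT}, and the trees along which we perform them are the alphabetic codes of Gilbert and Moore \cite{GM}. Smoothing binomial variables and adding Hellinger distances along a tree is a device from the comparison of experiments \cite{Carter,BCLZ}. Lower bounds that compare Laplace transforms over many disjoint intervals go back to \cite{Bartfai,ER}. Our additions are a potential function that controls arbitrarily unbalanced splits, a construction that abandons the quantile transformation where it would be too inaccurate and repairs the law at the end, and the matching lower bounds.

Section~\ref{s2} contains the exponential inequality and its converse. Section~\ref{s3} treats a fixed confidence level, and Section~\ref{s4} applies both to discontinuous laws and grouped data. All proofs are gathered in Section~\ref{s5}.

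\section{Strong approximation}\label{s2}

A \emph{coupling} is a joint realization of $U_1,\dots,U_n$ and of a Brownian bridge $\BB_n$ on a complete probability space. Its normalized errors are
$$
\Delta_n(u):=\sqrt n\,\big(\beta_n(u)-\BB_n(u)\big),\qquad
\oD_n(u):=\sqrt n\,\big(\overline\beta_n(u)-u\,\BB_n(u)\big).
$$
The letters $A,B,C$ denote positive universal constants, which may differ between statements. We write $\asymp$ for equality up to universal factors, and $\|\cdot\|_p$ for the $L^p$ norm. The result to be improved is Theorem~2.2 of \cite{ABL}, which reads as follows in this notation.

\begin{theo}\label{thA}
For each $n$ there is a coupling such that, for all large $x$,
$$
\PP\Big\{\sup_u|\oD_n(u)|\ge A\log n+x\Big\}\le Be^{-Cx}.
$$
\end{theo}

The two errors are linked by the identity $\oD_n(u)=u\Delta_n(u)+\frac12(\beta_n(u)^2+\mathbb U_n(u))$ of \cite{ABL}, which follows from $\int_0^u\mathbb U_n\,d\mathbb U_n=\frac12(\mathbb U_n(u)^2+\mathbb U_n(u)/n)$. Put $R_n:=\frac12(1+\sup\beta_n^2)$. The Dvoretzky--Kiefer--Wolfowitz inequality $\PP\{\sup|\beta_n|>y\}\le2e^{-2y^2}$, with the constant of \cite{Massart}, gives
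\begin{equation}\label{link}
\sup_u|\oD_n(u)-u\Delta_n(u)|\le R_n,\qquad \PP\{R_n>x\}\le 2e^{2-4x}.
\end{equation}

An \emph{envelope} is a Borel function $h:(0,1)\to[1,\infty]$. It may depend on $n$, and the value $\infty$ imposes no constraint. The \emph{cells} are the sets $I_k=(\frac{k-1}n,\frac kn]\cap(0,1)$, and the \emph{Kraft sum} of $h$ is
$$
\cK_n(h):=\sum_{k=1}^n\ \sup_{u\in I_k}e^{-h(u)}.
$$

\begin{theorem}\label{th1}
If $\cK_n(h)\le1$, there is a coupling such that, for all $x\ge0$,
\begin{align}
\PP\big\{|\oD_n(u)|>A\,u\,h(u)+x\ \text{ for some }u\big\}&\le Be^{-Cx},\label{main1}\\
\PP\big\{|\Delta_n(u)|>A\,h(u)+x\ \text{ for some }u\big\}&\le Be^{-Cx}.\label{main2}
\end{align}
\end{theorem}

The choice $h\equiv\log(en)$ gives Theorem~\ref{thA}. The next theorem shows that no other envelopes are possible. For envelopes $g$ and $h$, set
$$
\widetilde g(u):=g(u)/u,\qquad a_n(h):=\inf\{a\ge1:\cK_n(ah)\le1\}.
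$$

\begin{theorem}\label{th2}
For all $n$ and all envelopes $g,h$, with infima taken over all couplings,
$$
1+\inf\Big\|\sup_u\frac{|\oD_n(u)|}{g(u)}\Big\|_2\asymp a_n(\widetilde g),\qquad
1+\inf\Big\|\sup_u\frac{|\Delta_n(u)|}{h(u)}\Big\|_2\asymp a_n(h).
$$
In particular, suppose that some coupling satisfies $\PP\{|\oD_n(u)|>A'g(u)+x\text{ for some }u\}\le B'e^{-C'x}$ for all $x\ge0$. Then $\cK_n(a\widetilde g)\le1$ for a number $a$ depending only on $A',B',C'$.
\end{theorem}

Here is a typical use of Theorem~\ref{th1}.

\begin{corollary}\label{cor3}
For any sequence $u_1,u_2,\dots$ in $[0,1]$, there is a coupling satisfying \eqref{main1} and \eqref{main2} with
$$
h(u)=\min\Big\{\log(en),\ \inf_{i\ge1}\big[3+2\log i+2\log(1+n|u-u_i|)\big]\Big\}.
$$
\end{corollary}

Take for $(u_i)$ the rationals of $[0,1]$, listed by increasing denominator. One coupling then satisfies Theorem~\ref{thA} and the Mason--van Zwet inequality, and has error $O(\log q)$, uniformly in $n$, simultaneously at all fractions with denominator $q\ge2$.

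A direct use of the Borel--Cantelli lemma would require $x$ of order $\log n$ and would erase the gain. The following almost sure version costs only $\log\log n$.

\begin{theorem}\label{th3}
Let $h_1,h_2,\dots$ be envelopes with $\cK_{2^j}(h_j)\le1$. On an extension of the space carrying $(U_i)_{i\ge1}$ there are Brownian bridges $\BB_n$ such that, almost surely, for all large $j$, all $2^{j-1}<n\le2^j$ and all $u$,
$$
|\oD_n(u)|\le A\big(u\,h_j(u)+\log\log n\big),\qquad |\Delta_n(u)|\le A\big(h_j(u)+\log\log n\big).
$$
\end{theorem}

\section{Approximation at a prescribed confidence level}\label{s3}

We now ask nothing of the coupling on the event where it fails. Define, with infima over all couplings,
$$
\sP_n(h):=\inf\PP\{|\Delta_n(u)|>h(u)\text{ for some }u\},\qquad
\overline\sP_n(g):=\inf\PP\{|\oD_n(u)|>g(u)\text{ for some }u\}.
$$
For $r>0$ and $x\ge1$, let
$$
\theta(r,x):=\frac1{1+r}\Big(e+\frac xr\Big)^{-x},\qquad\theta(r,\infty):=0 .
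$$
Put $h(0)=h(1)=1$, and $h(I):=\max\{h(u),h(v)\}$ for an interval $I$ with endpoints $u,v$. The \emph{energy} of $h$ is
$$
\cE_n(h):=\sup_{\mathcal I}\sum_{I\in\mathcal I}\theta\big(n|I|,h(I)\big),
$$
where $\mathcal I$ runs over the finite families of subintervals of $[0,1]$ with disjoint interiors and lengths $0<|I|\le1/3$.

\begin{theorem}\label{th4}
For all $n$ and every envelope $h$, with $h_*:=\inf_{[1/3,2/3]}h$,
\begin{align}
\sP_n(Ah)^2&\le B\big(\cE_n(h)+e^{-h_*}/n\big),\label{up}\\
\min\{1,\cE_n(Ah)\}&\le B\big(\sP_n(h)^2+e^{-n}\big).\label{low}
\end{align}
\end{theorem}

Long intervals are excluded from the energy because the binomial law loses its skewness at $1/2$; the term $e^{-h_*}/n$ accounts for them. The main difference from the Kraft sum is the factor $1/(1+r)$, which makes well separated constraints cheap.

\begin{corollary}\label{cor5}
For all $n$ and every envelope $g$, with $g_0:=\inf g$,
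$$
\overline\sP_n(Ag)^2\le B\big(\cE_n(\widetilde g)+e^{-g_0}\big),\qquad
\min\{1,\cE_n(A\widetilde g)\}\le B\big(\overline\sP_n(g)^2+e^{-g_0}+e^{-n}\big).
$$
Hence, for envelopes $g_n$ with $\inf g_n\to\infty$, the following are equivalent:
\begin{enumerate}
\item[(a)] for some $a\ge1$ and some couplings, $\PP\{|\oD_n(u)|\le a\,g_n(u)\text{ for all }u\}\to1$;
\item[(b)] for some $a\ge1$, $\limsup_n\cE_n(a\widetilde g_n)<\infty$.
\end{enumerate}
\end{corollary}

\section{Discontinuous distributions and grouped data}\label{s4}

Let $F$ be arbitrary, and let $\nu_n\in[1,n]$ be the expected number of distinct values among $X_1,\dots,X_n$. Write $f\{s\}=f(s)-f(s-)$ and
$$
\mathcal L_Ff(t):=F(t)f(t)+\sum_{s\le t}F\{s\}f\{s\}.
$$
For continuous $F$ we have $\nu_n=n$, and $\mathcal L_F(\BB_n\circ F)$ is the weighted bridge of Theorem~\ref{thA}. Put
$$
M_n:=\sqrt n\,\sup_t|\alpha_n(t)-\BB_n(F(t))|,\qquad
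\overline M_n:=\sqrt n\,\sup_t|\overline\alpha_n(t)-\mathcal L_F(\BB_n\circ F)(t)|.
$$

\begin{corollary}\label{cor6}
The following hold for every d.f. $F$.
\begin{enumerate}
\item[(i)] There is a coupling with $\PP\{M_n+\overline M_n>A\log\nu_n+x\}\le Be^{-Cx}$ for all $x\ge0$.
\item[(ii)] $1+\inf\|M_n\|_2\asymp1+\log\nu_n$, the infimum being over all couplings.
\item[(iii)] There are bridges $\BB_n$ with $M_n+\overline M_n=O(\log\nu_n+\log\log n)$ almost surely.
\end{enumerate}
\end{corollary}

The integrated Kolmogorov--Smirnov statistic $\sup|\overline\alpha_n|$ differs from its Gaussian counterpart by at most $\overline M_n/\sqrt n$. For a geometric or Poisson null hypothesis, $\nu_n=O(\log n)$, so this difference is almost surely $O(\log\log n/\sqrt n)$.

For data grouped into equiprobable classes, Theorem~\ref{th4} gives the whole trade-off between accuracy and confidence.

\begin{corollary}\label{cor7}
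Let $F$ be uniform on $k$ points, with $3\le k\le n$, and let $e^{-n/2}\le\delta\le\delta_0$, where $\delta_0>0$ is universal. Then
$$
\inf\big\{x\ge1:\ \PP\{M_n>x\}\le\delta\text{ for some coupling}\big\}\asymp1+\log_+\frac{k}{\delta\sqrt n}.
$$
\end{corollary}

\begin{remark}\rm
By Corollary~\ref{cor6}, the order in mean square is $\log k$. The same gap occurs for a fixed law. Let $F$ be geometric, with values $1-q^j$, and let $h$ equal $x$ at these values and $\infty$ elsewhere. An interval with $h(I)<\infty$ and left endpoint $1-q^j$ has length between $(1-q)q^j$ and $q^j$. Since $\theta(r,x)\le e^{1-x}\min(r,1/r)$, we get $\cE_n(h)\le c(q)e^{-x}$. Thus the error can be kept bounded at any fixed confidence level, whereas its exact order in mean square is $\log\log n$.
\end{remark}

\section{Mathematical developments}\label{s5}

Below, $K$ and $c$ are positive universal constants that may change from line to line; numbered constants are fixed. We write $\Phi$ for the standard normal d.f. It is convenient to work on $[0,n]$, with
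$$
N(s):=n\,\mathbb U_n(s/n),\qquad Y(s):=s+\sqrt n\,\BB_n(s/n),\qquad D(s):=N(s)-Y(s)=\Delta_n(s/n).
$$

\subsection{Quantile transformations along an arbitrary tree}\label{tree}

Let $S$ be binomial with parameters $m\ge0$ and $p\in(0,1)$. Put $w=mp(1-p)$ and $Q(z)=Q_{m,p}(z):=\min\{k:\PP\{S\le k\}\ge\Phi(z)\}$. For $m\ge1$ and $y\in[0,m]$, let
$$
I(y)=y\log\frac y{mp}+(m-y)\log\frac{m-y}{m(1-p)},\qquad \zeta(y)={\rm sgn}(y-mp)\sqrt{2I(y)}.
$$
Zubkov and Serov \cite{ZS} proved that
\begin{equation}\label{zs}
\PP\{S<k\}\le\Phi(\zeta(k))\le\PP\{S\le k\}
\end{equation}
for integers $0<k<m$. The cases $k=0$ and $k=m$ follow from $\Phi(-t)\le e^{-t^2/2}$, $t\ge0$. This gives a version of Tusn\'ady's lemma that is uniform in $p$.

\begin{lemma}\label{l1}
For all real $z$, $|Q(z)-mp-\sqrt w\,z|\le1+z^2$.
\end{lemma}

\noindent\emph{Proof.} We may assume $m\ge1$. Let $y\in[0,m]$ and $\delta=|y-mp|$. We have $I(mp)=I'(mp)=0$, and $1/I''(y)=y(1-y/m)$ is $1$-Lipschitz. So Taylor's formula gives $\delta^2=w'\zeta(y)^2$ with $|w'-w|\le\delta$. Hence $|\delta^2-w\zeta(y)^2|\le\delta\zeta(y)^2$, and therefore
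$$
|y-mp-\sqrt w\,\zeta(y)|\le\zeta(y)^2 .
$$
If $z=\zeta(y)$ with $k<y\le k+1$, then $Q(z)\in\{k,k+1\}$ by \eqref{zs}, and the claim follows. If $z\le\zeta(0)$, then $Q(z)=0$. In that case $mp-\sqrt w|z|\le\zeta(0)^2\le z^2$, while $\sqrt w|z|\le w+z^2\le mp+z^2$. The case $z>\zeta(m)$ is symmetric. \fin

\medskip
Consider a finite deterministic binary tree of intervals with root $(0,n]$. Each internal node $J=(a,b]$ is split into two children at a point $s_J=a+p(b-a)$, where $p=p_J\in(0,1)$ is arbitrary. Put $v=v_J=p(1-p)|J|$ and $m=N(b)-N(a)$. Attach independent standard normal variables $\xi_J$ to the internal nodes. Starting from $N(0)=Y(0)=0$ and $N(n)=Y(n)=n$, define
\begin{equation}\label{rec}
N(s_J)=N(a)+Q_{m,p}(\xi_J),\qquad Y(s_J)=(1-p)Y(a)+pY(b)+\eta_J .
\end{equation}
In each leaf $J$, place the required number of points independently and uniformly, and label all $n$ points at random. This produces a uniform sample. Define $Y$ on a leaf $J$ as its linear interpolation plus $\sqrt{|J|}$ times an independent standard bridge $b_J$, run over $J$. If the $\eta_J$ are independent with laws $\mathcal N(0,v_J)$, then $Y$ has the required law too. We call the choice $\eta_J=\sqrt{v_J}\,\xi_J$ the \emph{plain coupling}. For any choice of the $\eta_J$,
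\begin{equation}\label{err}
D(s_J)=d_J+Q_{m,p}(\xi_J)-mp-\eta_J,\qquad d_J:=(1-p)D(a)+pD(b).
\end{equation}

For any interval $J$ containing $m$ points, and then for any internal node, put
$$
\Lambda(J):=\sqrt{|J|^2+(m-|J|)^2}-|J|,\qquad \mu(J):=p(1-p)\Lambda(J).
$$
Thus $\Lambda(J)=|J|\psi(y)$, where $y=m/|J|-1\ge-1$ and $\psi(y)=\sqrt{1+y^2}-1$. We have $\frac13\min(|y|,y^2)\le\psi(y)\le\min(|y|,y^2)$. So Bernstein's inequality gives, for every fixed $J$,
\begin{equation}\label{lam}
\PP\{\Lambda(J)>x\}\le2e^{-cx}.
\end{equation}

\begin{lemma}\label{l2}
For an internal node $J$, either child $J'$ and all real $z$, we have $(\sqrt w-\sqrt v)^2\le3\mu(J)$ and
\begin{align}
|Q(z)-mp-\sqrt v\,z|&\le\mu(J)+1+2z^2,\label{pa}\\
\Lambda(J')+\tfrac12\mu(J)&\le\Lambda(J)+1+5\xi_J^2.\label{pb}
\end{align}
\end{lemma}

\noindent\emph{Proof.} Write $\Lambda,\mu,\xi$ for $\Lambda(J),\mu(J),\xi_J$. The first claim follows from $(\sqrt{1+y}-1)^2\le\min(|y|,y^2)$. With Lemma~\ref{l1} and $\sqrt{3\mu}\,|z|\le\mu+z^2$, it gives \eqref{pa}.

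Let $|J'|=\rho|J|$, so that $\rho\in\{p,1-p\}$. By Lemma~\ref{l1}, $J'$ contains $\rho m+\delta_1+\delta_2$ points, with $|\delta_1|\le\sqrt w|\xi|$ and $|\delta_2|\le1+\xi^2$. Then $\Lambda(J')=|J'|\,\psi\big(y+(\delta_1+\delta_2)/|J'|\big)$. Note that $|\psi'(y)|\le\min(1,|y|)$ and $0\le\psi''\le1$.

If $y>1$, then $m\le2y|J|\le6\Lambda$, so $w\le6\mu$, and we use $\Lambda(J')\le\rho\Lambda+|\delta_1|+|\delta_2|$. If $|y|\le1$, then $w\le2v\le2|J'|$ and $y^2w\le6\mu$, and we use
$$
\Lambda(J')\le\rho\Lambda+|y\delta_1|+\frac{\delta_1^2}{2|J'|}+|\delta_2|.
$$
In both cases $\Lambda(J')\le\rho\Lambda+\sqrt{6\mu}\,|\xi|+1+2\xi^2$. Since $\rho\Lambda\le\Lambda-\mu$ and $\sqrt{6\mu}\,|\xi|\le\mu/2+3\xi^2$, we obtain \eqref{pb}. \fin

\medskip
Summing \eqref{pb} along a path $J_0\supset J_1\supset\dots\supset J_d$ of the tree gives
\begin{equation}\label{path}
2\Lambda(J_d)+\sum_{i<d}\mu(J_i)\le2\Lambda(J_0)+10\sum_{i<d}(1+\xi_{J_i}^2).
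\end{equation}

\subsection{Proof of Theorem~\ref{th1} and Corollary~\ref{cor3}}

Let $h_k=\inf_{I_k}h$ and $\omega_k=\frac12e^{-h_k}+\frac1{2n}$. These weights have sum at most $1$. Put $c_k=\omega_1+\dots+\omega_{k-1}+\omega_k/2\in(0,1)$. Following \cite{GM}, start from the block $\{1,\dots,n\}$, and split each block of at least two indices according to the first binary digit at which its numbers $c_k$ do not all agree. Blocks consist of consecutive indices, so we obtain a tree with leaves $(k-1,k]$. Since $|c_l-c_k|>\omega_k/2$ for $l\ne k$, the depth of the $k$-th leaf is at most $\lceil\log_2(2/\omega_k)\rceil\le5h_k$.

Use the plain coupling. Let $J_0\supset\dots\supset J_d=J$ be the path from the root to a leaf; here $\Lambda(J_0)=0$. By \eqref{err} and \eqref{pa}, $|D|$ is at most $\sum_{i<d}(\mu(J_i)+1+2\xi_{J_i}^2)$ at both ends of $J$. Since $|J|\le1$, the leaf contains at most $\Lambda(J)+2$ points. So \eqref{path} yields
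\begin{equation}\label{leaf}
\sup_J|D|\le12\sum_{i<d}(1+\xi_{J_i}^2)+2+\sup|b_J|.
\end{equation}
As $\EE e^{\xi^2/4}=\sqrt2$ and $\sup|b_J|$ has a Gaussian tail, it follows that
\begin{equation}\label{leaf2}
\PP\Big\{\sup_J|D|>K(1+d+y)\Big\}\le Ke^{-y},\qquad y\ge0 .
\end{equation}
Take $y=h_k+x$ for the $k$-th leaf and sum over those $k$ with $h_k<\infty$. Because $\sum e^{-h_k}\le1$, this proves \eqref{main2}. Then \eqref{main1} follows from \eqref{link}.

For the envelope of Corollary~\ref{cor3},
$$
\cK_n(h)\le e^{-1}+e^{-3}\sum_{i\ge1}i^{-2}\Big(1+2\sum_{k\ge1}k^{-2}\Big)<1,
$$
so Theorem~\ref{th1} applies. \fin

\subsection{Proof of Theorem~\ref{th2}}\label{conv}

Consider disjoint subintervals of $(0,n]$ with lengths $r_i\le n/3$, and let $N_i,Y_i$ be the increments of $N,Y$ over them. Both have mean $r_i$ and variance $\sigma_i^2=r_i(1-r_i/n)$. Put $\kappa_i(\lambda)=\log\EE e^{\lambda(N_i-r_i)}\ge0$. Then
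\begin{equation}\label{cum}
\kappa_i(\lambda)\le r_i\lambda^2\quad(0\le\lambda\le1),\qquad
\kappa_i(\lambda)\ge\frac{\sigma_i^2\lambda^2}2+\frac{r_i\lambda^3}{50}\quad(0\le\lambda\le\tfrac14).
\end{equation}
The first bound follows from $\kappa_i(\lambda)\le r_i(e^\lambda-1-\lambda)$. For the second, $\kappa_i'''(\lambda)=nq(1-q)(1-2q)$, where the tilted success probability $q$ lies in $[r_i/n,2/5]$; hence $\kappa_i'''\ge3r_i/25$.

For $\lambda_i\ge0$, the variables $e^{\lambda_iN_i}$ have nonpositive covariances, because $(1+a+b)^n\le(1+a)^n(1+b)^n$ for $a,b\ge0$. The same holds for the $e^{\lambda_iY_i}$, because the $Y_i$ are Gaussian with negative covariances.

\begin{lemma}\label{l3}
Let $T\subset(0,1)$ be a nonempty Borel set, and let $\cN_n(T)$ be the number of cells that it meets. For every coupling, $Z:=\sup_T|\Delta_n|$ satisfies $\log\cN_n(T)\le K(1+\|Z\|_2)$.
\end{lemma}

\noindent\emph{Proof.} We may assume $m:=\lfloor\cN_n(T)^{1/2}\rfloor-2\ge9$. Choose a point of $T$ in each cell that it meets, and keep every $(m+1)$-th point. After rescaling, this gives $m+2$ disjoint intervals of length at least $m$, with endpoints in $nT$. At most two are longer than $n/3$, so we can keep $m$ of them with $m\le r_i\le n/3$.

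Put $\lambda_i=(\log m/(4r_i))^{1/2}\le1/4$ and $L_i=\exp(\lambda_i(N_i-r_i)-\kappa_i(\lambda_i))$. Then $\EE L_i=1$, $\EE L_i^2\le m$ by \eqref{cum}, and $\EE L_iL_j\le1$ for $i\ne j$. So $L=m^{-1}\sum L_i$ satisfies $\EE L^2\le2$. Since $|N_i-Y_i|\le2Z$, \eqref{cum} and Jensen's inequality under $L_i\,d\PP$ give
$$
e^{-r_i\lambda_i^3/50}\ge e^{\sigma_i^2\lambda_i^2/2-\kappa_i(\lambda_i)}
=\EE\big[L_ie^{-\lambda_i(N_i-Y_i)}\big]\ge e^{-2\lambda_i\EE[L_iZ]}.
$$
Hence $\EE[L_iZ]\ge(\log m)/400$. Averaging over $i$, we get $(\log m)/400\le\EE[LZ]\le\sqrt2\,\|Z\|_2$. \fin

\medskip
The upper bounds in Theorem~\ref{th2} follow from Theorem~\ref{th1}, applied to $a_n(\widetilde g)\widetilde g$ and to $a_n(h)h$, since $g,h\ge1$.

Conversely, fix a coupling and let $M=\|\sup|\Delta_n|/h\|_2$. By Lemma~\ref{l3}, applied to $\{h\le j+1\}$, at most $e^{K(1+M)j}$ cells satisfy $j\le\inf_{I_k}h<j+1$, for each integer $j\ge1$. Thus $\cK_n(ah)\le\sum_{j\ge1}e^{(K(1+M)-a)j}$, which shows that $a_n(h)\le K(1+M)+1$. Finally, \eqref{link} gives $\sup|\Delta_n|/\widetilde g\le\sup|\oD_n|/g+R_n$ and $\|R_n\|_2\le K$. So the lower bound for $\oD_n$ follows from the one for $\Delta_n$. \fin

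\subsection{Proof of Theorem~\ref{th3}}

Fix $j$ and put $n_0=2^{j-1}$. Build the tree of the proof of Theorem~\ref{th1} from $h_j$ with $2^j$ cells. Use it, rescaled to $(0,n]$, for all $n_0\le n\le2n_0$. Take independent uniform variables $V_J$ and bridges $b_J$, independent of $(U_i)$ and common to all these $n$.

Suppose that, for the sample of size $n$, the node $J$ contains $m$ points and its left child contains $k$. Define $\xi_{J,n}$ by
$$
\Phi(\xi_{J,n})=(1-V_J)\,\PP\{S<k\}+V_J\,\PP\{S\le k\},
$$
with $S$ binomial$(m,p_J)$. Put $\zeta_{J,n}=\zeta(k)$, or $0$ if $m=0$. For fixed $n$, the $\xi_{J,n}$ are independent standard normal variables and $k=Q(\xi_{J,n})$. So they define a plain coupling, which we use for $n_0<n\le2n_0$, and \eqref{leaf} holds. By \eqref{zs}, $\Phi(-|\xi_{J,n}|)\ge V_J(1-V_J)\Phi(-|\zeta_{J,n}|)$. Hence
$$
\xi_{J,n}^2\le K+2\zeta_{J,n}^2-2\log\big(V_J(1-V_J)\big).
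$$

Fix a leaf of depth $d$. Together with the siblings of the nodes on its path, it defines a partition of $(0,1]$. Let $H_n$ be the relative entropy of the empirical measure with respect to Lebesgue measure on this partition. By the chain rule, the sum of $\zeta_{J,n}^2/2$ along the path equals $nH_n$. Given the counts in the ancestors of $J$ and in $J$, Chernoff's bound yields $\PP\{\zeta_{J,n}^2/2>y\}\le2e^{-y}$. Therefore $\EE e^{nH_n/2}\le3^d$.

As a convex function of the empirical measure, $e^{n_0H_n/2}$ is a reverse submartingale in $n$. Doob's inequality gives
$$
\PP\Big\{\max_{n_0\le n\le2n_0}nH_n>4y\Big\}\le3^de^{-y}.
$$
Also, $\EE(V_J(1-V_J))^{-1/2}<\infty$. So \eqref{leaf2} remains true with a maximum over $n_0<n\le2n_0$ inside the probability. Sum over the leaves as before, with $x=2\log j$, and apply the Borel--Cantelli lemma in $j$. This proves the bound on $\Delta_n$. The bound on $\oD_n$ follows from \eqref{link} and the law of the iterated logarithm $\limsup_n\sup\beta_n^2/\log\log n=1/2$ of \cite{Chung}. \fin

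\subsection{Two lemmas on Hellinger distances}

Let $\widehat Q(z)=\widehat Q_{m,p}(z)$ be the quantile of order $\Phi(z)$ of the sum of $S$ and an independent uniform variable on $(-\frac12,\frac12)$. It is continuous and strictly increasing, and $|\widehat Q-Q|\le\frac12$. Let $\varphi_v$ be the density of $\mathcal N(0,v)$.

\begin{lemma}\label{l4}
Let $\xi$ be standard normal, $a\in\mathbb R$, $v>0$, and let $f$ be the density of $\widehat Q(\xi)-mp+a$. For every Borel set $E$,
$$
\int_E(\sqrt f-\sqrt{\varphi_v})^2\le K\,\frac{1+a^2+(\sqrt w-\sqrt v)^2}{v}\Big(\int_E(f+\varphi_v)\Big)^{1/2}.
$$
\end{lemma}

\noindent\emph{Proof.} Factor $\sqrt f-\sqrt{\varphi_v}$ as a difference of squares and apply the Cauchy--Schwarz inequality. It then suffices to prove that
$$
\varrho(f,\varphi_v):=\|f^{1/4}-\varphi_v^{1/4}\|_4\le K\epsilon,\qquad\epsilon:=\frac{1+|a|+|\sqrt w-\sqrt v|}{\sqrt v}.
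$$
The distance $\varrho$ is at most $2$, and it is unchanged when both laws undergo the same affine bijection. So we may assume that $\epsilon$ is small, and then $w$ is large and comparable with $v$. The fourth root of the normal density is a smooth $L^4$-valued function of the mean and standard deviation near $(0,1)$. Hence $\varrho(\varphi_w(\cdot-a),\varphi_v)\le K\epsilon$.

It remains to show that $\varrho(f,\varphi_w)^4\le Kw^{-2}$ when $a=0$. For $|y|\le w^{3/5}$, Stirling's formula and the expansion of $I$ used in Lemma~\ref{l1} give
$$
\big|\log(f(y)/\varphi_w(y))\big|\le K\big(w^{-1/2}+|y|^3w^{-2}\big).
$$
The right side is bounded on this range, which therefore contributes at most $Kw^{-2}$. By Bernstein's inequality, both laws give mass at most $Ke^{-cw^{1/5}}$ to the complement. \fin

\medskip
The next lemma is a form of the Hellinger process bound of \cite{KLS}. We include its short proof.

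\begin{lemma}\label{l5}
Suppose that $\eta_i$ has conditional density $f_i$ given $\eta_1,\dots,\eta_{i-1}$, for $i\le k$. Let $g_i$ be fixed positive densities, $H_i=\int(\sqrt{f_i}-\sqrt{g_i})^2$ and $H=\sum\EE H_i$. The total variation distance between the law of $(\eta_i)$ and the product of the $g_i$ is at most $9\sqrt H$.
\end{lemma}

\noindent\emph{Proof.} Let $\chi_i=(g_i/f_i)^{1/2}(\eta_i)-1$. Its conditional mean is $-H_i/2$, and its conditional second moment is at most $H_i$. So $\EE|\sum\chi_i|\le\sqrt H+H/2$ and $\PP\{\min\chi_i<-\frac12\}\le4H$. The distance equals $\EE(1-\prod(1+\chi_i)^2)_+$. If all $\chi_i\ge-\frac12$, then $\log(1+\chi_i)\ge\chi_i-\chi_i^2$, and the integrand is at most $2|\sum\chi_i|+2\sum\chi_i^2$. The distance is thus at most $\min\{1,7H+2\sqrt H\}\le9\sqrt H$. \fin

\subsection{Proof of Theorem~\ref{th4}: the upper bound}

We record that, for $x\ge1$ and $y\ge0$,
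\begin{equation}\label{theta}
\theta(r,x+y)\le e^{-y}\theta(r,x),\qquad\theta(r,x)\le\frac rx\,e^{1-x},\qquad
\theta(r,x)\ge\frac{(e+1)^{-x}}{2r}\ \text{ if }r\ge x.
\end{equation}
Put $\cE=\cE_n(h)+e^{-h_*}/n$. We may assume $\cE\le1$.

\medskip\noindent\emph{Step 1: the tree.}
For $j\ge0$ let $x_j=2^j$ and $T_j=\{s\in(0,n):h(s/n)\le x_j\}$. Start from $S_{-1}=\{0,n\}$. Obtain $S_j$ from $S_{j-1}$ by adding points of $T_j$ one at a time, each at distance at least $x_j$ from all points already chosen, for as long as possible. The union $S_\infty$ of these sets is finite, and every point of $T_j$ is within distance $x_j$ of $S_j$.

A \emph{gap} of $S_j$ is an interval between consecutive points of $S_j$. At stage $j$, each gap of $S_{j-1}$ is split recursively: an interval $J$ made of $q=q(J)\ge2$ gaps of $S_j$ gets children made of $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$ gaps. Write $x=x_j$. Call such a node \emph{large} if $q(J)>e^x$, and \emph{small} otherwise. A path contains at most $3x$ small nodes of stage $j$.

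Let $\Sigma_j=\sum1/|G|$, the sum being over the gaps $G$ of $S_j$ that have an endpoint outside $S_{j-1}$. We claim that
\begin{equation}\label{sig}
(e+1)^{-x}\Sigma_j\le K\cE,\qquad\sum_{J\text{ small}}\frac1{v_J}\le K\Sigma_j,\qquad
\sum_{J\text{ large}}\frac1{v_J}\le Ke^{-2x}\Sigma_j,
\end{equation}
where $J$ runs over the nodes of stage $j$.

The gaps counted in $\Sigma_j$ have length at least $x$, and their endpoints lie in $T_j\cup\{0,n\}$. By \eqref{theta}, those of length at most $n/3$ contribute at most $2\cE$ to the first expression. The other gaps, at most two, contribute at most $6(e+1)^{-x}/n$. If there is such a gap, pick $s\in S_j\setminus S_{j-1}$. Either $s/n\in[1/3,2/3]$, and then $h_*\le x$, or the interval from $s$ to the nearer end of $[0,n]$ has length in $[x,n/3]$. In both cases $(e+1)^{-x}/n\le\cE$. This proves the first bound.

For the other two, note that $1/v_J$ is the sum of $1/|J'|$ over the two children $J'$ of $J$. By the Cauchy--Schwarz inequality, $1/|J'|\le q(J')^{-2}\sum_{G\subset J'}1/|G|$. From child to parent, $q$ grows by a factor of at least $3/2$, and children of large nodes have $q\ge e^x/3$. Summing a geometric series for each $G$ proves \eqref{sig}.

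\medskip\noindent\emph{Step 2: an approximately Gaussian process.}
Generate $N$ from independent normal variables $\xi_J$ as in \eqref{rec}. For a small node $J$ of stage $j$, let $J_0\supset\dots\supset J_d=J$ be the small nodes of that stage on its path, and put
$$
\Gamma_J=\Lambda(J_0)+\sum_{i<d}(1+\xi_{J_i}^2).
$$
Since $d\le3x$, \eqref{lam} allows us to fix $K_1$ such that
\begin{equation}\label{gam}
\PP\{\Gamma_J>K_1x\}\le Ke^{-4x}.
\end{equation}
Call $J$ \emph{regular} if it is small and $\Gamma_J\le K_1x$. This is decided by the variables attached to its strict ancestors.

Let $t=\sqrt{8x}$, and let $\xi_J^t$ be the point of $[-t,t]$ nearest to $\xi_J$. Put $e_J(z)=\widehat Q_{m,p}(z)-mp-\sqrt{v_J}\,z$. Define recursively
$$
\eta_J=\begin{cases}\widehat Q_{m,p}(\xi_J)-mp-e_J(\xi_J^t)&\text{if $J$ is regular},\\[2pt]
\widehat Q_{m,p}(\xi_J)-mp+d_J&\text{otherwise}.\end{cases}
$$
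Here $\widehat Y$ is the process on $S_\infty$ given by \eqref{rec} with these $\eta_J$, and $d_J$ is computed from $\widehat D=N-\widehat Y$.

If $J$ is not regular, \eqref{err} gives $|\widehat D(s_J)|\le\frac12$. If $J$ is regular, so are $J_0,\dots,J_{d-1}$, and \eqref{err} and \eqref{pa} give
$$
|\widehat D(s_{J_i})-d_{J_i}|\le\mu(J_i)+2+2\min(\xi_{J_i}^2,t^2),\qquad 0\le i\le d.
$$
By \eqref{path} and $\mu(J)\le\Lambda(J)$, these bounds add up to at most $12\Gamma_J+2+2t^2\le Kx$. For the same reason, $\Lambda(J)+|e_J(\pm t)|\le Kx$ at a regular node. Each endpoint of $J_0$ either lies in $S_{j-1}$ or is the splitting point of a large node. So $\max_{S_j}|\widehat D|\le\max_{S_{j-1}}|\widehat D|+Kx_j$, and consequently
\begin{equation}\label{sure}
\max_{S_j}|\widehat D|\le Kx_j\quad\text{for every $j$ and every outcome}.
\end{equation}

\medskip\noindent\emph{Step 3: repairing the law.}
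Order the nodes so that ancestors come first. Given the past, $\eta_J$ is a strictly increasing function of $\xi_J$, so the two sequences generate the same filtration. Let $f_J$ be the conditional density of $\eta_J$, and let $H_J=\int(\sqrt{f_J}-\sqrt{\varphi_{v_J}})^2$.

If $J$ is not regular, Lemma~\ref{l4} with $E=\mathbb R$, Lemma~\ref{l2} and \eqref{sure} give $H_J\le K(x^2+\Lambda(J))/v_J$.

If $J$ is regular, then $\eta_J=\sqrt{v_J}\,\xi_J$ whenever $|\xi_J|\le t$. So $f_J=\varphi_{v_J}$ on $[-t\sqrt{v_J},t\sqrt{v_J}]$. On each of the two remaining half-lines, $f_J$ coincides with the density of $\widehat Q(\xi_J)-mp-e_J(\pm t)$, with the corresponding sign. Both $f_J$ and $\varphi_{v_J}$ give that half-line the mass $\Phi(-t)\le e^{-4x}$. Hence Lemma~\ref{l4} gives $H_J\le Kx^2e^{-2x}/v_J$.

By \eqref{lam}, \eqref{gam} and the Cauchy--Schwarz inequality, we conclude that $\EE H_J\le Kx^2/v_J$ for large nodes, and $\EE H_J\le Kx^2e^{-2x}/v_J$ for small nodes. Since $e+1<e^2$, \eqref{sig} yields
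$$
\sum_J\EE H_J\le K\sum_{j\ge0}x_j^2e^{-2x_j}(e+1)^{x_j}\,\cE\le K\cE .
$$
By Lemma~\ref{l5} and maximal coupling, an extension of the space carries mutually independent variables $\eta_J^*\sim\mathcal N(0,v_J)$ that all agree with the $\eta_J$ outside an event of probability $K\sqrt\cE$. Build $Y$ from the $\eta_J^*$, and fill in the leaves as in Section~\ref{tree}. This is a coupling. Outside that event, $|D|\le Kx_j$ on $S_j$ for every $j$.

\medskip\noindent\emph{Step 4: the remaining points.}
Let $I\subset[0,n]$ be a fixed closed interval of length $r\le x$. The number of sample points in $I$ is at least $y$ with probability at most $(er/y)^y$. The oscillation of $Y(s)-s$ on $I$ exceeds $y$ with probability at most $Ke^{-cy^2/r}$. Take for $y$ a large multiple of $x$. For every coupling we obtain
\begin{equation}\label{osc}
\PP\Big\{\sup_{s,s'\in I}|D(s)-D(s')|>Kx\Big\}\le K\Big(e+\frac xr\Big)^{-3x}\le Ke^{-x}\theta(r,x).
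\end{equation}

Cut each gap of $S_j$ at its midpoint. For each half that meets $T_j\setminus S_j$, let $I$ be the smallest closed interval containing its endpoint in $S_j$ and its points of $T_j$. These intervals have disjoint interiors and lengths at most $x=x_j$. Each can be approximated from inside by intervals with endpoints in $T_j\cup\{0,n\}$. As $\theta$ is continuous in $r$, the bounds \eqref{osc} for those of length at most $n/3$ sum to at most $Ke^{-x}\cE$.

At most two of them are longer. If there is one, then $x>n/3$, and some point of $T_j$ is at distance more than $n/3$ from both $0$ and $n$, so that $h_*\le x$. The middle term of \eqref{osc} is then at most $Ke^{-3x}\le Ke^{-x}e^{-h_*}/n$.

Sum over $j$. Outside an event of probability $K\sqrt\cE+K\cE$, we have $|D|\le Kx_j$ on $T_j$ for all $j$. Each $s$ with $h(s/n)<\infty$ lies in some $T_j$ with $x_j\le2h(s/n)$. This proves \eqref{up}. \fin

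\subsection{Proof of Theorem~\ref{th4}: the lower bound}

We may assume $\sP_n(h)<1/6$. Fix a coupling for which the event $\Omega_0=\{|\Delta_n|\le h\text{ everywhere}\}$ has probability $1-\delta>5/6$. Let $x=2^j$. Consider a family as in the definition of $\cE_n$, with $h(I)\le x$ for all its members, and use the notation $r_i,\sigma_i,N_i,Y_i$ of Section~\ref{conv}. On $\Omega_0$ we have $|N_i-Y_i|\le2x$ for all $i$. We shall find constants $K_2\le K_3$ such that
\begin{equation}\label{claim}
\sum_i\theta(r_i,K_3x)\le K\delta^2\qquad\text{whenever }K_2x\le n.
\end{equation}
It suffices to treat short and long intervals separately.

\medskip\noindent\emph{Short intervals: $r_i<2400x$.}
Let $k=K_2x\le n$, where $K_2$ is a large integer, and put $y_i=k/r_i>K_2/2400$. Then
$$
\pi_i:=\PP\{N_i\ge k\}\ge\Big(\frac{r_i}k\Big)^ke^{-2r_i}\ge(ey_i)^{-k},\qquad
\PP\{Y_i\ge k-2x\}\le e^{-ky_i/8}\le\frac{\pi_i}{10},
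$$
and $\pi_i\le1/2$ by Markov's inequality. The events $\{N_i\ge k\}$ are pairwise negatively correlated, since the conditional law of $N_i$ given $N_l$ decreases stochastically with $N_l$.

Consider a subfamily with $\Pi:=\sum\pi_i\le1$. By Bonferroni's inequality, the union of its events has probability at least $\Pi/2$. On $\Omega_0$, the inequality $N_i\ge k$ implies $Y_i\ge k-2x$. So $\delta\ge\Pi/2-\Pi/10\ge\Pi/3$. As $\delta<1/6$, no subfamily has $\Pi\in[1/2,1]$. Hence the whole family has $\Pi<1/2$, and $\Pi\le3\delta$. If $K_3\ge3K_2$, then $\theta(r_i,K_3x)\le(ey_i)^{-2k}\le\pi_i^2$. So the sum in \eqref{claim} is at most $9\delta^2$.

\medskip\noindent\emph{Long intervals: $r_i\ge2400x$.}
Order the intervals by decreasing length. By treating the odd and the even ranks separately, we may assume $\sum r_i\le2n/3$.

We first construct an auxiliary vector $(Y_i^*)$, with the law of $(Y_i)$, such that
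\begin{equation}\label{aux}
\|N_i-Y_i^*\|_4\le K\quad\text{for all }i.
\end{equation}
The laws of $(N_i)$ and $(Y_i)$ depend only on the lengths, so for this purpose we may use the intervals $(s_{i-1},s_i]$ with $s_i=r_1+\dots+r_i$. Take the plain coupling on the tree that splits $(s_{i-1},n]$ at $s_i$, and call its error $D^*$. The splitting proportions satisfy $p_i\le3r_i/n\le2/i$. By \eqref{err}, \eqref{pa} and \eqref{lam}, $D^*(s_i)=(1-p_i)D^*(s_{i-1})+\epsilon_i$ with $\|\epsilon_i\|_4\le K$. Hence $\|D^*(s_{i-1})\|_4\le Ki$, and $N_i-Y_i^*=\epsilon_i-p_iD^*(s_{i-1})$ satisfies \eqref{aux}.

Now put $\lambda_i=(150x/r_i)^{1/2}\le1/4$, $\tau=(\sum\lambda_i^2)^{1/2}$ and $V=e^{600x}$. Define
$$
\psi_i(y)=\exp\big(\lambda_i(y-r_i)-\sigma_i^2\lambda_i^2/2\big),\qquad
\Psi\big((y_i)\big)=\sum_i\frac{\lambda_i}\tau\,(\psi_i(y_i)-1).
$$
Let $G=\Psi((N_i-2x))$, $G'=\Psi((Y_i))$ and $G^*=\Psi((Y_i^*))$. Since $\Psi$ increases in each variable, $G\le G'$ on $\Omega_0$.

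By \eqref{cum}, $\EE\psi_i(N_i-2x)\ge e^{\lambda_ix}\ge1+\lambda_i$, while $\EE\psi_i(Y_i)=1$. Both variables have $L^4$ norm at most $V$. Using the nonpositive covariances noted after \eqref{cum}, we get
$$
\EE G\ge\tau,\qquad\EE G'=0,\qquad{\rm Var}\,G\le V^2,\qquad{\rm Var}\,G'\le V^2 .
$$
If $\tau\ge8V$, Chebyshev's inequality would give $\PP(\Omega_0)\le\PP\{G\le\tau/2\}+\PP\{G'>\tau/2\}\le1/8$. So $\tau<8V$.

From $|\psi_i(a)-\psi_i(b)|\le\lambda_i|a-b|(\psi_i(a)+\psi_i(b))$ and \eqref{aux}, we obtain
$$
\|G-G^*\|_2\le K\tau xV\le K\tau V^2,\qquad\text{and hence}\qquad\|G\|_2+\|G^*\|_2\le KV^3 .
$$
Let $\phi(y)$ be the point of $[-M,M]$ nearest to $y$. Since $G^*$ and $G'$ have the same law,
$$
\EE\phi(G)-\EE\phi(G')\ge\EE(G-G^*)-\EE\big[|G-G^*|;\ \max(|G|,|G^*|)>M\big]\ge\tau-\frac{K\tau V^5}M .
$$
With $M=2KV^5$, the right side equals $\tau/2$. The left side is at most $2M\delta$, because $G\le G'$ on $\Omega_0$. Therefore $\sum1/r_i\le\tau^2\le Ke^{6000x}\delta^2$. As $\theta(r,K_3x)\le e^{-K_3x}/r$, this proves \eqref{claim} with $K_3=\max(6000,3K_2)$.

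\medskip\noindent\emph{Conclusion.}
Let $A\ge2K_3+2$, and take any family in the definition of $\cE_n$. Divide its members with $h(I)<\infty$ into groups, so that $x_j/2<h(I)\le x_j$ in group $j$. If $K_2x_j\le n$, then by \eqref{theta} and \eqref{claim} group $j$ contributes at most $Ke^{-x_j}\delta^2$ to $\sum\theta(n|I|,Ah(I))$. In the other groups $Ah(I)\ge n$, so by \eqref{theta} their total contribution is at most $\sum|I|e^{1-n}\le e^{1-n}$. Thus $\cE_n(Ah)\le K(\delta^2+e^{-n})$. Letting $\delta$ decrease to $\sP_n(h)$ proves \eqref{low}. \fin

\subsection{Proof of Corollary~\ref{cor5}}

By \eqref{link}, the event $\{R_n>g_0\}$ has probability at most $Ke^{-4g_0}$. Outside it, $|\Delta_n|\le A\widetilde g$ implies $|\oD_n|\le(A+1)g$, and $|\oD_n|\le g$ implies $|\Delta_n|\le2\widetilde g$. Both inequalities now follow from Theorem~\ref{th4}, since $\widetilde g\ge g_0$. The second shows that (a) implies (b). The first shows the converse, because $\cE_n(2a\widetilde g_n)\le e^{-\inf g_n}\cE_n(a\widetilde g_n)$ by \eqref{theta}. \fin

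\subsection{Proof of Corollary~\ref{cor6}}

Let $T=F(\mathbb R)\cap(0,1)$, so that $M_n=\sup_T|\Delta_n|$, with $\sup\emptyset=0$. Let $(p_i)$ be the masses of the atoms of $F$, and let $\gamma=1-\sum p_i$. The complement in $[0,1]$ of the closure of $F(\mathbb R)$ consists of intervals of lengths $p_i$. So the points of $[0,1]$ within distance $1/n$ of that closure form a set of measure $\gamma+\sum\min(p_i,2/n)$. This measure is also comparable with $(1+\cN_n(T))/n$. Since $\nu_n=n\gamma+\sum(1-(1-p_i)^n)$, we obtain
$$
1+\cN_n(T)\asymp\nu_n .
$$
Take $h=1+\log(1+\cN_n(T))$ on $T$ and $h=\infty$ elsewhere; then $\cK_n(h)\le1$. The three assertions about $M_n$ follow from Theorem~\ref{th1}, Lemma~\ref{l3} and Theorem~\ref{th3}. For the last one we use that $\nu_n$ is nondecreasing and $\nu_{2n}\le2\nu_n$.

Every d.f. $G$ satisfies $\int_{(-\infty,t]}G\,dG=\frac12G(t)^2+\frac12\sum_{s\le t}G\{s\}^2$. Hence
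$$
\sqrt n\,\big(\overline\alpha_n(t)-\mathcal L_F\alpha_n(t)\big)=\frac12\alpha_n(t)^2+\frac12\sum_{s\le t}\alpha_n\{s\}^2 .
$$
The operator $\mathcal L_F$ has norm at most $3$ for the supremum norm. Points $s$ that are not atoms of $F$ contribute at most $1$ to the last sum, almost surely. So $\overline M_n\le3M_n+R_n+\|W_n\|^2/(2n)$, where $W_n$ is the vector of the centered counts at the atoms and $\|\cdot\|$ is the norm of $\ell^2$.

The vector $W_n$ is a sum of $n$ independent centered vectors of norm at most $\sqrt2$. For such sums in a Hilbert space, Theorem~3.5 of \cite{Pinelis} gives $\PP\{\max_{l\le n}\|W_l\|^2\ge ny\}\le2e^{-y/4}$. With \eqref{link}, this proves (i). Applied along $n=2^j$, it gives $\|W_n\|^2/n=O(\log\log n)$ almost surely. The same order holds for $R_n$ by \cite{Chung}, and (iii) follows. \fin

\subsection{Proof of Corollary~\ref{cor7}}

Let $h_x$ equal $x$ at the points $i/k$ and $\infty$ elsewhere. An admissible family contains at most $k$ intervals with $h_x(I)<\infty$, and each has $n|I|\ge n/k$. So $\cE_n(h_x)\le e^{-x}k^2/n$, and \eqref{up} gives the upper bound.

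For $1\le x\le n/6$, use $\lfloor k/l\rfloor$ intervals made of $l=\lceil xk/n\rceil$ grid steps each. Then $l\le\min(2x,k/3)$ and $n|I|\ge x$. By \eqref{theta},
$$
\cE_n(h_x)\ge\frac{k^2}{16x^2n}\,(e+1)^{-x}\ge c\,e^{-2x}\,\frac{k^2}n .
$$
Suppose that $\sP_n(h_x)\le\delta$. With $B$ as in \eqref{low}, choose $\delta_0$ so that $2B\delta_0^2<1$. Then \eqref{low} gives $\cE_n(h_{Ax})\le2B\delta^2$. If $Ax\le n/6$, it follows that $\log(k/(\delta\sqrt n))\le Ax+K$. If $Ax>n/6$, then $\log(k/(\delta\sqrt n))\le n\le6Ax$. Since $x\ge1$, the lower bound holds in both cases. \fin

\end{document}
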